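# On the stability of generalized Cramér-Rao inequalities and quantitative characterizations of $q$-exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies near-equality in the generalized $q$-Cramér-Rao inequality, which bounds the moment of order $\alpha$ of an estimation error in terms of a generalized Fisher information. We obtain (i) an explicit remainder term for all $\alpha>1$ and $q>0$, which measures the distance from an arbitrary parametric model to a solution of the equality condition, (ii) the optimality of the exponent in all cases, and of the constant $2/q$ when $\alpha=2$, (iii) a sharp quantitative form of the theorem that only exponential families attain the standard bound, and (iv) versions for general escort pairs, vector parameters and translation families. The constants depend only on $\alpha$ and $q$.

## 1. Introduction

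Exponential families have a special place in estimation theory. Under regularity conditions, they are the only models in which the Cramér-Rao bound is attained for all values of the parameter [1, 2, 3]. In nonextensive statistics the same part is played by $q$-exponential families. Bercher [4, Theorem 1] proved a Cramér-Rao inequality for moments of any order, with the bias computed under an escort distribution. It contains the inequality of Barankin and Vajda [5, 6], and its equality condition is a differential equation solved by $q$-exponentials.

This leads to a question of stability. If an estimator nearly attains the bound, must the model be near such a family, and how near? A refinement of Hölder's inequality does not settle this, because it only compares the score with the error at one value of the parameter. To compare densities one must integrate a perturbed differential equation, whose coefficient is an essentially arbitrary function of the parameter.

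Bercher's inequality has been extended to vector parameters and general norms [7]. Bounds for general escort distributions are given in [8], and recently in [9, 10]. These works identify cases of exact equality. Stability has been studied for translation families, where the standard Cramér-Rao inequality is the Heisenberg uncertainty principle [11, 12, 13, 14, 15]. We know of no corresponding result for general parametric models, even for the standard inequality.

In section 2 we fix the notation. In section 3 we state and prove the inequality with remainder, and extend it to general escorts and to vector parameters. Section 4 treats translation families and relates the results to earlier work. In section 5 we prove optimality and explain why the inequality has the form it has.

## 2. Definitions and main ingredients

Throughout, $\alpha>1$, $\alpha^{-1}+\beta^{-1}=1$, $q>0$ and $\bar q=1/q$. We put
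$$\gamma=\min(2,\beta),\qquad \gamma'=\frac{\gamma}{\gamma-1},\qquad \psi(u)=\operatorname{sign}(u)|u|^{\alpha-1}.$$

### 2.1. Escort distributions

Let $f(x;\theta)$ be a jointly measurable family of probability densities on a $\sigma$-finite measure space $(X,\mathrm dx)$. Assume that $M_q[f;\theta]=\int f^q\,\mathrm dx$ is finite. The escort of order $q$ is $g=f^q/M_q$, so that
$$f=g^{\bar q}/N,\qquad N(\theta)=\int g^{\bar q}\,\mathrm dx=M_q^{-\bar q}.$$
Expectations under $f$ and $g$ are written $E$ and $E_q$. We compare nonnegative functions by
$$d_\gamma(g,G)=\Big(\int_X|g^{1/\gamma}-G^{1/\gamma}|^\gamma\,\mathrm dx\Big)^{1/\gamma}.$$
In particular, $d_2$ is the Hellinger distance.

### 2.2. Deformed functions

The deformed logarithm is $\ln_{\bar q}u=\int_1^u s^{-\bar q}\,\mathrm ds$, for $u\ge0$. Its inverse $\exp_{\bar q}$ is extended by zero on $[-\infty,\ln_{\bar q}0]$. It is continuously differentiable on its real domain, with $\exp_{\bar q}'=(\exp_{\bar q})^{\bar q}$.

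### 2.3. Generalized Fisher information

Let $\hat\theta(x)$ be a real estimator, and $e=\hat\theta(x)-\theta$ its error. The generalized score is $S=\partial_\theta g/f$, with $S=0$ where $f=0$. Define
$$R=E|e|^\alpha,\qquad I=E|S|^\beta,\qquad D=E[eS].$$
Here $I$ is the generalized Fisher information $I_{\beta,q}[f;\theta]$ of [4]. Whenever one may differentiate under the integral sign,
$$D=1+\partial_\theta E_q[\hat\theta-\theta].$$
In particular, $D=1$ for a regular $q$-unbiased estimator. We work with $D$ itself, so no such interchange is needed.

## 3. Generalized Cramér-Rao inequalities with a remainder

### 3.1. The generalized $q$-Cramér-Rao inequality

We first recall the result to be improved.

**Proposition 1** [Bercher's inequality [4]]. *One has $R^{1/\alpha}I^{1/\beta}\ge|D|$, with equality if $S=c(\theta)\psi(e)$ for some $c(\theta)>0$.*

Put
$$K=R^{1/\alpha}I^{1/\beta},\qquad \Delta=K-D\ge0,\qquad c=(I/R)^{1/\beta},\qquad a=c/N. \tag{1}$$
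When $D\ge0$, the gap $\Delta$ is exactly the difference between the two sides of Bercher's inequality. The equality condition reads
$$\partial_\theta g=a(\theta)\,\psi(\hat\theta(x)-\theta)\,g^{\bar q}. \tag{2}$$

### 3.2. The remainder term

Let $J$ be a closed interval of parameters, bounded or not. We make the following assumptions.

**(H)** For almost every $x$, the function $g(x;\cdot)$ is absolutely continuous on compact subintervals of $J$. For almost every $\theta$, $0<R<\infty$ and $I<\infty$. The function $a$ is integrable on compact subintervals of $J$.

Let $\tau(x)$ be the point of $J$ nearest to $\hat\theta(x)$. We compare $g$ with the solution of (2) that agrees with it at $\theta=\tau(x)$:
$$G(x;\theta)=\exp_{\bar q}\Big(\ln_{\bar q}g(x;\tau(x))+\int_{\tau(x)}^{\theta}a(u)\,\psi(\hat\theta(x)-u)\,\mathrm du\Big). \tag{3}$$
The integral is nonpositive, so $G$ is well defined. For $\alpha=2$ it is an unnormalized $\bar q$-exponential family with statistic $\hat\theta$ and natural parameter $\int^\theta a$.

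**Theorem 1** [Stability of the generalized $q$-Cramér-Rao inequality]. *Assume (H), and let $\mathrm d\nu=a(\theta)^{\gamma-1}\mathrm d\theta$. If $1<\alpha\le2$, then*
$$\int_J\big(R^{1/\alpha}I^{1/\beta}-D\big)\,\mathrm d\nu\ \ge\ \frac{2(\alpha-1)}{q}\int_J d_2(g,G)^2\,\mathrm d\nu. \tag{4}$$
*If $\alpha\ge2$, then*
$$\int_J K^{1-\beta/2}\Delta^{\beta/2}\,\mathrm d\nu\ \ge\ C_{\alpha,q}\int_J d_\beta(g,G)^\beta\,\mathrm d\nu, \tag{5}$$
*where*
$$C_{\alpha,q}=\beta(\beta-1)\Big(\frac{\beta-1}{2}\Big)^{\beta/2}\Big(\frac\alpha q\Big)^{\beta-1}.$$
*The right sides vanish if and only if $\Delta=0$ almost everywhere on $J$.*

The two inequalities coincide at $\alpha=2$, with constant $2/q$. Suppose, for example, that $D=1$ and $K\le1+\delta\le2$ on a compact interval $J$. Then the $L^\gamma$ mean of $d_\gamma(g,G)$, under $\nu$ normalized on $J$, is at most a constant times $\sqrt\delta$. This constant does not depend on the model, the estimator or the length of $J$.

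The function $G$ need not integrate to one. When $0<\int G\,\mathrm dx<\infty$, normalizing it at most doubles the distance, because $\big|\|G^{1/\gamma}\|_\gamma-1\big|\le d_\gamma(g,G)$. In the standard case normalization costs nothing.

**Corollary 1** [Stability of the standard Cramér-Rao inequality]. *Let $\alpha=2$ and $q=1$, and assume (H). Fix $\theta_0\in J$, let $\eta(\theta)=\int_{\theta_0}^\theta\sqrt{I/R}$, and suppose that $\int_J\Delta\,\mathrm d\eta<\infty$. There is an exponential family of probability densities*
$$p(x;\theta)=h(x)\,e^{\eta(\theta)\hat\theta(x)}/Z(\theta),$$
*defined for $\mathrm d\eta$-almost every $\theta$, such that*
$$\int_J\big(\sqrt{RI}-D\big)\,\mathrm d\eta\ \ge\ 2\int_J\Big[1-\Big(\int\sqrt{fp}\,\mathrm dx\Big)^2\Big]\mathrm d\eta\ \ge\ \frac12\int_J\|f-p\|_1^2\,\mathrm d\eta. \tag{6}$$

*Proof.* By (3), $G=h(x)\exp(\eta(\theta)\hat\theta(x)-A(\theta))$, with $h\ge0$ and $A(\theta)=\int_{\theta_0}^\theta u\,a(u)\,\mathrm du$. By (4), $G(\cdot;\theta)$ is integrable for $\mathrm d\eta$-almost every $\theta$. If $h$ is not null, take $p=G/\int G\,\mathrm dx$. Then
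$$d_2(f,G)^2\ge\min_{\lambda\ge0}\|\sqrt f-\lambda\sqrt p\|_2^2=1-\Big(\int\sqrt{fp}\,\mathrm dx\Big)^2.$$
If $h$ is null, then $d_2(f,G)=1$, and we replace $h$ by $f(x;\theta_0)e^{-\hat\theta(x)^2}$. In both cases the first inequality follows from (4). The second is the Cauchy-Schwarz inequality for $(\sqrt f-\sqrt p)(\sqrt f+\sqrt p)$. ∎

The proof of the theorem uses two lemmas, with the exponents
$$k=\min(\alpha,\beta)-1,\qquad m=\gamma-1-k=1-(\gamma-1)(\alpha-1). \tag{7}$$
Thus $m=2-\alpha$ for $\alpha\le2$, and $m=0$ for $\alpha\ge2$. The first lemma is a quantitative Hölder inequality of a standard kind.

**Lemma 1.** *On any measure space, let $e\in L^\alpha$ and $S\in L^\beta$ be nonzero. Put $R=\int|e|^\alpha$, $I=\int|S|^\beta$, $D=\int eS$, and define $K,\Delta,c$ by (1). Then*
$$c\int|S/c-\psi(e)|^\gamma|e|^m\ \le\ \Big(\frac2{\gamma-1}\Big)^{\gamma/2}K^{1-\gamma/2}\Delta^{\gamma/2}. \tag{8}$$

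*Proof.* Note that $cR=c^{1-\beta}I=K$.

Let $\alpha\le2$. Young's inequality with exponents $\beta/2$ and $\alpha/(2-\alpha)$ gives
$$\tfrac12s^2|e|^{2-\alpha}\le\tfrac1\beta|s|^\beta+\big(\tfrac1\alpha-\tfrac12\big)|e|^\alpha,$$
which is an identity when $\alpha=2$. Hence
$$\tfrac12(s-\psi(e))^2|e|^{2-\alpha}\le\tfrac1\beta|s|^\beta+\tfrac1\alpha|e|^\alpha-es.$$
Take $s=S/c$, multiply by $c$ and integrate. The right side becomes $K-D$, which proves (8).

Let $\alpha\ge2$, and let $\|\cdot\|$ be the $L^\beta$ norm. We use the inequality of Ball, Carlen and Lieb [16]:
$$\|\xi+\xi'\|^2+\|\xi-\xi'\|^2\ge2\|\xi\|^2+2(\beta-1)\|\xi'\|^2\qquad(1<\beta\le2).$$
The functions $u=S/I^{1/\beta}$ and $v=\psi(e)/R^{1/\beta}$ have norm one. By this inequality, the continuous function
$$\varphi(t)=\|v+t(u-v)\|^2-(\beta-1)t^2\|u-v\|^2$$
is midpoint convex, and hence convex. Pairing with the unit vector $e/R^{1/\alpha}$ of $L^\alpha$ gives $\|v+t(u-v)\|\ge1-t\Delta/K$. Thus $\varphi'(0+)\ge-2\Delta/K$. Now $\varphi(1)\ge\varphi(0)+\varphi'(0+)$ yields
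$$(\beta-1)\|u-v\|^2\le2\Delta/K.$$
The left side of (8) equals $K\|u-v\|^\beta$, and the claim follows. ∎

The second lemma is the main step. It is a nonlinear Hardy inequality whose constant does not depend on the coefficient of the differential equation. Let $\chi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\chi(0)=0$, and put
$$\Lambda(u,v)=\Big|\int_v^u\chi(s)^{-1/\gamma'}\mathrm ds\Big|\ \big|\chi(u)^{1/\gamma}-\chi(v)^{1/\gamma}\big|^{\gamma-1}\in[0,\infty]. \tag{9}$$

**Lemma 2.** *Let $0\le t_0<t_1<\infty$. Let $w\ge0$ be integrable and $u_1,u_2\ge0$ absolutely continuous on $[t_0,t_1]$. Suppose that*
$$u_1'=-w\chi(u_1)+r,\qquad u_2'=-w\chi(u_2),\qquad u_1(t_0)=u_2(t_0).$$
*Then*
$$\int_{t_0}^{t_1}|r|^\gamma\chi(u_1)^{1-\gamma}t^m\,\mathrm dt\ \ge\ k(\gamma')^{\gamma-1}\int_{t_0}^{t_1}\Lambda(u_1,u_2)\,w^{\gamma-1}t^{m-1}\,\mathrm dt. \tag{10}$$
*On the set $\{u_1=0\}$ one has $r=0$ almost everywhere, and the left integrand is taken to be zero there.*

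*Proof.* We may assume that the left side is finite. Put $z=|r|\chi(u_1)^{-1/\gamma'}$, so that the left integrand is $z^\gamma t^m$. For $\varepsilon>0$ define
$$U=\int_{u_2}^{u_1}(\chi(s)+\varepsilon)^{-1/\gamma'}\mathrm ds,\qquad \zeta=\chi\,(\chi+\varepsilon)^{-1/\gamma'},\qquad y=w\,|\zeta(u_1)-\zeta(u_2)|.$$
The function $U$ is absolutely continuous, $U(t_0)=0$, and
$$U'=r\,(\chi(u_1)+\varepsilon)^{-1/\gamma'}-w\big(\zeta(u_1)-\zeta(u_2)\big).$$
Since $\zeta$ is increasing, $\zeta(u_1)-\zeta(u_2)$ has the sign of $U$. Therefore, almost everywhere,
$$|U|'\le z-y. \tag{11}$$

Let $F=|U|^\gamma t^{-k}$ and $p=k|U|/t$. By (11) and $m=\gamma-1-k$,
$$k^{\gamma-1}F'\le t^m\big[\gamma p^{\gamma-1}(z-y)-p^\gamma\big].$$
Young's inequality gives $\gamma p^{\gamma-1}z\le z^\gamma+(\gamma-1)p^\gamma$. Hence
$$t^mz^\gamma\ge k^{\gamma-1}F'+t^m\big[(\gamma-1)\,\gamma'p^{\gamma-1}y+(2-\gamma)\,p^\gamma\big].$$
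Apply the arithmetic-geometric mean inequality to the bracket, with weights $\gamma-1$ and $2-\gamma$. Since $(\gamma-1)^2+\gamma(2-\gamma)=1$, the bracket is at least $(\gamma')^{\gamma-1}p\,y^{\gamma-1}$. Thus
$$t^mz^\gamma\ge k^{\gamma-1}F'+k(\gamma')^{\gamma-1}|U|\,y^{\gamma-1}t^{m-1}. \tag{12}$$

We claim that $F(t)\to0$ as $t\downarrow t_0$. This is clear if $t_0>0$. If $t_0=0$, then (11) and Hölder's inequality give
$$|U(t)|^\gamma\le\Big(\int_0^tz\,\mathrm ds\Big)^\gamma\le\Big(\frac{\gamma-1}{k}\Big)^{\gamma-1}t^k\int_0^tz^\gamma s^m\,\mathrm ds,$$
which proves the claim.

Integrate (12) over $[t,t_1]$, discard $F(t_1)\ge0$, and let $t\downarrow t_0$. Finally let $\varepsilon\downarrow0$. Then $\zeta\to\chi^{1/\gamma}$, and $|U|$ increases to the first factor in (9). Fatou's lemma gives (10). ∎

*Proof of Theorem 1.* Take $\chi(u)=u^{\bar q}$, so that $\chi(g)=Nf$. Fix $x$ such that $g(x;\cdot)$ is locally absolutely continuous.

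The point $\tau(x)$ divides $J$ into at most two intervals. On each of them, $t=|\theta-\hat\theta(x)|$ is a coordinate that increases away from $\tau(x)$. In this coordinate,
$$\frac{\mathrm dG}{\mathrm dt}=-w\chi(G),\qquad w=a\,t^{\alpha-1}.$$
Apply Lemma 2 with $u_1=g$ and $u_2=G$, letting $t_1\to\infty$ if the interval is unbounded. By (7), $w^{\gamma-1}t^{m-1}=a^{\gamma-1}$. Also,
$$|r|=|\partial_\theta g-a\psi(e)\chi(g)|=f\,|S-c\psi(e)|$$
for almost every $\theta$. Where $c>0$, it follows that
$$|r|^\gamma\chi(g)^{1-\gamma}t^m=a^{\gamma-1}\,c\,f\,|S/c-\psi(e)|^\gamma|e|^m.$$
Where $c=0$ we have $I=0$, so $r=0$ for almost every $x$.

Add the inequalities for the two intervals and integrate over $x$. By Tonelli's theorem and Lemma 1, applied to the measure $f\,\mathrm dx$,
$$\int_JK^{1-\gamma/2}\Delta^{\gamma/2}\,\mathrm d\nu\ \ge\ k(\gamma')^{\gamma-1}\Big(\frac{\gamma-1}2\Big)^{\gamma/2}\int_J\int_X\Lambda(g,G)\,\mathrm dx\,\mathrm d\nu. \tag{13}$$

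It remains to bound $\Lambda$ from below. For $0\le v\le u$, Hölder's inequality gives
$$\Lambda(u,v)^{1/\gamma}=\Big(\int_v^us^{-\bar q/\gamma'}\mathrm ds\Big)^{1/\gamma}\Big(\frac{\bar q}\gamma\int_v^us^{\bar q/\gamma-1}\mathrm ds\Big)^{1/\gamma'}\ge\Big(\frac{\bar q}\gamma\Big)^{1/\gamma'}\int_v^us^{-1/\gamma'}\mathrm ds.$$
Hence $\Lambda(u,v)\ge\gamma q^{1-\gamma}|u^{1/\gamma}-v^{1/\gamma}|^\gamma$. Substitution in (13) gives (4) when $\gamma=2$, and (5) when $\gamma=\beta$.

If $\Delta=0$ almost everywhere, these inequalities show that the remainder vanishes. Conversely, suppose that it vanishes. For almost every $x$, the functions $g(x;\cdot)$ and $G(x;\cdot)$ then agree almost everywhere on $\{a>0\}$, and so do their derivatives. This gives $S=c\psi(e)$, and hence $\Delta=0$, almost everywhere on that set. On $\{a=0\}$ we have $I=0$, so again $\Delta=0$. ∎

### 3.3. General escorts and vector parameters

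The power form of $\chi$ played no part in the derivation of (13). The same proof therefore covers the general escort pairs of [8] and [4, section 3.3].

**Corollary 2** [General escort pairs]. *Let $\chi$ be as in (9), and let $f$ and $g$ be families of probability densities with $f=\chi(g)/N(\theta)$. Assume (H). Define $G$ by (3), with $\ln_{\bar q}$ replaced by $\ln_\chi u=\int_1^u\mathrm ds/\chi(s)$ and $\exp_{\bar q}$ by its inverse, extended by zero. Then (13) holds.*

We also obtain a remainder for the multidimensional inequality of [7], in the $\ell^\alpha$ norm. Let $J\subseteq\mathbb R^n$ be a product of closed intervals. Put $S_i=\partial_{\theta_i}g/f$ and
$$R=E\sum_i|e_i|^\alpha,\qquad I=E\sum_i|S_i|^\beta,\qquad D=E\sum_ie_iS_i,$$
and keep the definitions (1). Read (H) with absolute continuity along almost every line parallel to an axis, and with $a$ integrable on compact subsets of $J$. Define $G_i$ by (3) along the lines parallel to the $i$th axis, using the estimator $\hat\theta_i$.

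**Corollary 3** [Vector parameters]. *Inequalities (4) and (5) hold with the same constants when $d_\gamma(g,G)^\gamma$ is replaced by $\sum_id_\gamma(g,G_i)^\gamma$.*

*Proof.* Apply Lemma 2 along the lines in direction $i$, integrate over $x$ and the other coordinates, and sum over $i$. Then apply Lemma 1 on $X\times\{1,\dots,n\}$, with the product of $f\,\mathrm dx$ and counting measure. ∎

## 4. The case of a translation family

### 4.1. Distance to the generalized $q$-Gaussians

For a translation parameter the average over $\theta$ disappears.

**Corollary 4** [Quantitative characterization of $q$-Gaussians]. *Let $f$ be a density on $\mathbb R$ with a locally absolutely continuous escort $g$. Suppose that $R=E|x|^\alpha$ and $I=E|g'/f|^\beta$ are finite, and let*
$$G_0(x)=\exp_{\bar q}\big(\ln_{\bar q}g(0)-a|x|^\alpha/\alpha\big).$$
*Then*
$$R^{1/\alpha}I^{1/\beta}\ge1+\frac{2(\alpha-1)}q\,d_2(g,G_0)^2\qquad(\alpha\le2),$$
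$$K^{2/\beta-1}(K-1)\ge C_{\alpha,q}^{2/\beta}\,d_\beta(g,G_0)^2\qquad(\alpha\ge2).$$

*Proof.* Take the family $f(x-\theta)$, the estimator $\hat\theta(x)=x$, and $J=[-L,L]$. The quantities $R$, $I$ and $a>0$ are constant. Since $g$ and $xg'$ are integrable, $D=-\int xg'\,\mathrm dx=1$. For $|x|\le L$ we have $G(x;\theta)=G_0(x-\theta)$. Therefore
$$\frac1{2L}\int_Jd_\gamma(g,G)^\gamma\,\mathrm d\theta\ge\int_{\mathbb R}\Big(1-\frac{|z|}{2L}\Big)_+|g(z)^{1/\gamma}-G_0(z)^{1/\gamma}|^\gamma\,\mathrm dz.$$
Apply Theorem 1 and let $L\to\infty$. ∎

The function $G_0^{\bar q}$ is a multiple of a generalized $q$-Gaussian profile. Corollary 4 is thus a quantitative form of [4, Corollary 3].

### 4.2. Connections with earlier results

For $\alpha=2$ and $q=1$, Corollary 4 is a stability estimate for the one-dimensional Heisenberg inequality. Stability was proved by McCurdy and Venkatraman [11] and by Fathi [12]. The sharp constant, which agrees with ours, is due to Cazacu, Flynn, Lam and Lu [13]. For $L^p$ and Caffarelli-Kohn-Nirenberg versions, see [14, 15]. An entropic remainder for translation families is also implicit in the Stam and moment-entropy inequalities of Lutwak, Yang and Zhang [17]. In these results the comparison profile has a fixed shape. In Theorem 1 its shape is governed by the function $a$, which is only assumed locally integrable.

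The plan of combining a remainder in Hölder's inequality with a Poincaré-type inequality comes from [12, 13]. For $\alpha=2$ and $\chi(u)=u$, the change of variable $\mathrm d\eta=a\,\mathrm d\theta$ turns Lemma 2 into a Hardy form of the one-dimensional Brascamp-Lieb inequality [18]; see also Klaassen [19]. The proof of Lemma 2 adapts the usual integration by parts for Hardy inequalities to a nonlinear equation.

In Corollary 1, $\hat\theta$ is sufficient for the family $p$, so (6) also bounds the failure of sufficiency. An infinitesimal notion of almost sufficiency, based on the Fisher metric, is studied in [20].

## 5. Further remarks

### 5.1. Optimality of the exponent and of the constant

One might hope to improve Theorem 1 by choosing a better comparison family. Let $\mathcal E$ be the class of all finite measurable functions of the form
$$\exp_{\bar q}\big(b(x)+\Phi(\hat\theta(x),\theta)\big),$$
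where $b$ may take the value $-\infty$. This class contains (3), whatever the function $a\ge0$ and the values at $\tau(x)$. For $q=1$ it contains every exponential family with statistic $\hat\theta$, multiplied by any nonnegative function of $\theta$.

**Proposition 2** [Optimality]. *Even if $G$ is replaced by the best element of $\mathcal E$:*

1. *for every $\alpha>1$ and $q>0$, the power $\gamma/2$ of $\Delta$ in Theorem 1 cannot be increased, whatever the positive constant;*
2. *for $\alpha=2$ and every $q>0$, the constant $2/q$ cannot be increased.*

*In particular, the constant $2$ in (6) is optimal.*

*Proof.* We use sample spaces $Y\times\{-1,1\}$, in which each sign has weight $1/2$, and the estimator $\hat\theta(y,s)=y$.

*A lower bound for the distance.* Fix $y$. Suppose that, pointwise on an interval $J'$ and as $\varepsilon\downarrow0$, we have $a_\varepsilon\to a_0>0$ and
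$$\ln_{\bar q}g_\varepsilon(y,s;\theta)=\ln_{\bar q}g_0(y;\theta)+\varepsilon s\,v(\theta)+o(\varepsilon),\qquad g_0>0.$$
We claim that, for any $G_\varepsilon\in\mathcal E$,
$$\liminf_{\varepsilon\downarrow0}\int_{J'}\frac1{2\varepsilon^\gamma}\sum_s|g_\varepsilon^{1/\gamma}-G_\varepsilon^{1/\gamma}|^\gamma\,\mathrm d\nu_\varepsilon\ \ge\ \gamma^{-\gamma}\inf_{\lambda\in\mathbb R}\int_{J'}|v-\lambda|^\gamma g_0^{1+\gamma(\bar q-1)}\,\mathrm d\nu_0. \tag{14}$$

Pass to a sequence realizing the lower limit, which we may assume finite. Then $b_\varepsilon(y,\pm1)$ are eventually finite. Along a subsequence,
$$\lambda_\varepsilon=\frac{b_\varepsilon(y,1)-b_\varepsilon(y,-1)}{2\varepsilon}\longrightarrow\lambda\in[-\infty,\infty].$$
Fix $\theta$, and consider any further subsequence along which the integrand is bounded. Along it $G_\varepsilon=g_0+O(\varepsilon)$, so
$$\ln_{\bar q}g_\varepsilon-\ln_{\bar q}G_\varepsilon=\varepsilon\big(\mu_\varepsilon+s(v-\lambda_\varepsilon)\big)+o(\varepsilon),$$
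where $\mu_\varepsilon$ does not depend on $s$, and both $\mu_\varepsilon$ and $\lambda_\varepsilon$ are bounded. The derivative of $g^{1/\gamma}$ with respect to $\ln_{\bar q}g$ is $\gamma^{-1}g^{1/\gamma+\bar q-1}$. Also $\frac12\sum_s|\mu+sz|^\gamma\ge|z|^\gamma$ by convexity. The lower limit of the integrand is therefore at least $\gamma^{-\gamma}|v-\lambda|^\gamma g_0^{1+\gamma(\bar q-1)}$, and it is infinite if $\lambda$ is infinite. Fatou's lemma proves (14).

*Proof of 1.* Let $Y=\{0,1\}$ with counting measure, and let $J\subset(0,1)$ be a compact interval. Put
$$f_0(1;\theta)=1-f_0(0;\theta)=\frac{\theta^{\alpha-1}}{\theta^{\alpha-1}+(1-\theta)^{\alpha-1}}.$$
Both $\psi(y-\theta)f_0$ and $\partial_\theta g_0$ have zero sum over $y$ and are positive at $y=1$. So $g_0$ satisfies (2) with a smooth $a_0>0$, and its gap is zero. For small $\varepsilon$, define the model through its escort:
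$$g_\varepsilon=g_0+\varepsilon s\,\psi(y-\theta)\,g_0^{\bar q},\qquad f_\varepsilon=g_\varepsilon^{\bar q}/N_\varepsilon.$$
The errors and scores stay away from zero, so all the quantities in (1) are smooth in $(\varepsilon,\theta)$ near $\varepsilon=0$. Since $\Delta_\varepsilon\ge0=\Delta_0$ for both signs of $\varepsilon$, we have $\Delta_\varepsilon=O(\varepsilon^2)$ uniformly on $J$.

On the other hand, (14) applies with the nonconstant function $v=\psi(y-\theta)$. The remainder is therefore at least a positive multiple of $\varepsilon^\gamma$. This proves 1.

*Proof of 2 for $q\le1$.* Keep this example, with $\alpha=2$. For every $c'>0$ we have $\Delta\le E(S-c'e)^2/(2c')$. Here
$$S=N_\varepsilon\,\partial_\theta\ln_{\bar q}g_\varepsilon=N_\varepsilon\big(a_0e-\varepsilon s+O(\varepsilon^2)\big).$$
The choice $c'=N_\varepsilon a_0$ gives
$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-2}\int_J\Delta_\varepsilon\,\mathrm d\nu_\varepsilon\le\frac12\int_0^1N_0\,\mathrm d\theta. \tag{15}$$

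The right side of (14) is $\frac14(m_2-m_1^2/m_0)$, where
$$m_j=\int_J(y-\theta)^jg_0^{2\bar q-1}a_0\,\mathrm d\theta.$$
Let $J$ increase to $(0,1)$. By (2), $m_1=q\int_J\partial_\theta(g_0^{\bar q})\,\mathrm d\theta$ remains bounded, and
$$m_2=q\int_J(y-\theta)\,\partial_\theta(g_0^{\bar q})\,\mathrm d\theta\longrightarrow q\int_0^1g_0^{\bar q}\,\mathrm d\theta.$$
As $\theta\to y$, we have $g_0(y;\theta)\to1$ and, because $\bar q\ge1$, $\ln_{\bar q}g_0(1-y;\theta)\to-\infty$. Equation (2) at the point $1-y$ then shows that $a_0$ is not integrable near $y$. Hence $m_0\to\infty$.

Summed over $y$, the lower bounds (14) thus tend to $\frac q4\int_0^1N_0\,\mathrm d\theta$. Comparison with (15) shows that no constant larger than $2/q$ is admissible.

*Proof of 2 for $q>1$.* Let $Y=\mathbb R$, $J=[-L,L]$, and $f_\varepsilon=f_0(y-\theta-s\varepsilon)$. Here $f_0(z)\propto(1-z^2)_+^{1/(q-1)}$ is a density with variance $\sigma^2$. Its escort satisfies $g_0'=-zf_0/\sigma^2$. It follows that $D=1$, $I=\sigma^{-2}$ and $R=\sigma^2+\varepsilon^2$. Thus $\Delta_\varepsilon\sim\varepsilon^2/(2\sigma^2)$, and $a_\varepsilon$ does not depend on $\theta$.

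For $|y|\le L-1$, apply (14) on $J'=(y-1,y+1)$, with $v=a_0(y-\theta)$. By symmetry the infimum is attained at $\lambda=0$, and the bound equals
$$\frac{a_0}4\int_{-1}^1\frac{(g_0')^2}{g_0}\,\mathrm dz=-\frac{a_0q}{4\sigma^2}\int_{-1}^1 zf_0'\,\mathrm dz=\frac{a_0q}{4\sigma^2}.$$
By Fatou's lemma in $y$, any admissible constant is at most $\frac2q\cdot\frac{L}{L-1}$. Let $L\to\infty$.

Finally, the bracket in (6) equals $d_2(f,G)^2$ for a function $G=\lambda(\theta)^2p\in\mathcal E$. The last assertion is therefore the case $q=1$ of 2. ∎

### 5.2. The average over the parameter is needed

A uniformly small gap does not imply a uniformly small distance, even for $\alpha=2$ and $q=1$.

Let $\hat\theta$ have the gamma law with mean $\theta\ge1$ and shape $\kappa$. Observe also an independent binary variable with probabilities $\cos^2(\omega\ln\theta)$ and $\sin^2(\omega\ln\theta)$, where $\omega=\kappa^{3/4}$. The estimator is unbiased, and for all $\theta$,
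$$RI\le1+4\omega^2/\kappa=1+4\sqrt\kappa.$$
The laws at $\theta=1$ and $\theta=e^{\pi/(2\omega)}$ are mutually singular. Yet the two laws of $\hat\theta$ have Hellinger affinity $\cosh(\pi/(4\omega))^{-\kappa}$, which tends to $1$ as $\kappa\to0$.

Let $p$ be any model in which $\hat\theta$ is sufficient, and let $\delta=\sup_\theta\|f-p\|_1$. Sufficiency preserves $L^1$ distances within $p$, so the triangle inequality gives $2\le4\delta+o(1)$. Thus $\delta\ge\frac12-o(1)$, although the gap tends to zero uniformly.

### 5.3. The change of form at $\alpha=2$ is needed

For $\alpha>2$ and $q=1$, inequality (4) with $\mathrm d\nu=a\,\mathrm d\theta$ fails for every positive constant, even with the best $G\in\mathcal E$.

Take $J=[\frac15,\frac45]$ and the two-point model $f_0$ of section 5.1. Let $\pi(1;\theta)=1-\pi(-1;\theta)$ equal $\frac13$ for $\theta\le\frac25$ and $\frac23$ for $\theta\ge\frac35$, and be affine in between. Put $\rho=(\theta-\frac25)_+^\beta(\frac35-\theta)_+^\beta$. Give $(y,s)$ the probability $(1-\rho)f_0(y;\theta)\pi(s;\theta)$, with $\hat\theta=y$. Add one point of probability $\rho$, at which $\hat\theta=L$.

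On the two outer intervals, $\Delta=0$ and $a$ does not depend on $L$. On the middle interval,
$$a\Delta\le2aK=2I^{2/\beta}R^{1/\alpha-1/\beta}.$$
Here $I$ is bounded and independent of $L$, while $R$ is bounded below and tends to infinity with $L$. Since $1/\alpha<1/\beta$, dominated convergence gives $\int_J a\Delta\,\mathrm d\theta\to0$.

For $G\in\mathcal E$, the order of $G(y,1;\theta)$ and $G(y,-1;\theta)$ is the same for all $\theta$. The order of the corresponding values of $f$ is reversed between the two outer intervals. So $\int_Jd_2(f,G)^2a\,\mathrm d\theta$ stays bounded away from zero.

## 6. Conclusions

We have strengthened the generalized $q$-Cramér-Rao inequality by a remainder that controls the distance to an explicit solution of its equality condition. The result holds for all $\alpha>1$ and $q>0$, with constants independent of the model. The exponent is always optimal, and the constant is optimal for $\alpha=2$. In the standard case it shows that an estimator can be nearly efficient on an interval only if the model is, on average, near an exponential family.

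Several questions remain. We have not determined the best constants for $\alpha\ne2$. The function (3) solves the equality condition, but outside the standard case its normalization need not do so, and one may ask for a comparison with exactly efficient probability models. For vector parameters, it would be of interest to treat general norms and to replace the families $G_i$ by a single one.

## References

[1] R. A. Wijsman, On the attainment of the Cramér-Rao lower bound, *Ann. Statist.* 1 (1973) 538–542.

[2] V. M. Joshi, On the attainment of the Cramér-Rao lower bound, *Ann. Statist.* 4 (1976) 998–1002.

[3] U. Müller-Funk, F. Pukelsheim and H. Witting, On the attainment of the Cramér-Rao bound in $L_r$-differentiable families of distributions, *Ann. Statist.* 17 (1989) 1742–1748.

[4] J.-F. Bercher, On generalized Cramér-Rao inequalities, generalized Fisher informations and characterizations of generalized $q$-Gaussian distributions, *J. Phys. A* 45 (2012) 255303.

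[5] E. W. Barankin, Locally best unbiased estimates, *Ann. Math. Statist.* 20 (1949) 477–501.

[6] I. Vajda, $\chi^\alpha$-divergence and generalized Fisher's information, *Trans. Sixth Prague Conference on Information Theory* (1973) 873–886.

[7] J.-F. Bercher, On multidimensional generalized Cramér-Rao inequalities, uncertainty relations and characterizations of generalized $q$-Gaussian distributions, *J. Phys. A* 46 (2013) 095303.

[8] J. Naudts, Estimators, escort probabilities, and $\phi$-exponential families in statistical physics, arXiv:math-ph/0402005.

[9] S. Dhadumia and M. A. Kumar, Cramér-Rao type bounds for generalized exponential families, arXiv:2610.27679.

[10] S. Dhadumia, Generalized Cramér-Rao inequalities associated with $(h,\tau)$-divergence and $(h,\tau)$-exponential family, arXiv:2611.14346.

[11] S. McCurdy and R. Venkatraman, Quantitative stability for the Heisenberg-Pauli-Weyl inequality, *Nonlinear Anal.* 202 (2021) 112147.

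[12] M. Fathi, A short proof of quantitative stability for the Heisenberg-Pauli-Weyl inequality, *Nonlinear Anal.* 210 (2021) 112403.

[13] C. Cazacu, J. Flynn, N. Lam and G. Lu, Caffarelli-Kohn-Nirenberg identities, inequalities and their stabilities, arXiv:2211.14622.

[14] A. X. Do, J. Flynn, N. Lam and G. Lu, $L^p$-Caffarelli-Kohn-Nirenberg inequalities and their stabilities, arXiv:2310.07083.

[15] A. X. Do, N. Lam, G. Lu and V. H. Nguyen, Caffarelli-Kohn-Nirenberg and weighted Gaussian Poincaré inequalities: a complete characterization of sharp $L^2$ stability and $L^p$ extensions, arXiv:2606.08939.

[16] K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* 115 (1994) 463–482.

[17] E. Lutwak, D. Yang and G. Zhang, Cramér-Rao and moment-entropy inequalities for Renyi entropy and generalized Fisher information, *IEEE Trans. Inform. Theory* 51 (2005) 473–478.

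[18] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.* 22 (1976) 366–389.

[19] C. A. J. Klaassen, On an inequality of Chernoff, *Ann. Probab.* 13 (1985) 966–974.

[20] K. Yamaguchi and H. Nozawa, On statistics which are almost sufficient from the viewpoint of the Fisher metrics, arXiv:2305.04199.
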